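# A Short Proof of Sublinear Regret in Decoupled Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can crosscheck its reward data need not be misled by a faulty sensor. Everitt, Krakovna, Orseau, Hutter and Legg (2017) made this precise: with enough decoupled feedback, the true reward is learnable and a Bayesian agent has sublinear regret. Their proof rests on the regret analysis of UCRL2. We give a short, self-contained proof that replaces this analysis with a one-line likelihood comparison. A random walk is cut into independent round trips whose distribution determines the environment, so the environment can be identified exactly. The result is sublinear regret in every environment of a countable class, and logarithmic worst-case regret over a finite class. A three-state example shows that worst-case regret over an infinite class can be linear, so the original statement needs this distinction.

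## 1 Introduction

The reward that a reinforcement learning agent observes may differ systematically from the reward its designers intended. Visiting a corrupt state again only repeats the error. It helps more to hear about that state from somewhere else.

**Example 1 (Crosschecking).** A robot can ask about the value of standing in the shower from three different rooms. Its receiver malfunctions in at most one of them. Two of the three answers are then correct, and the robot can find the true value without knowing the faulty room in advance. ◇

Everitt et al. [2017] call such feedback *decoupled*. Their main positive result has two parts. Sufficient crosschecking makes the true reward learnable (their Theorem 19), and gives a Bayesian agent sublinear regret (their Theorem 20). For the second part, they learn the reward and then invoke the regret bound for UCRL2 [Jaksch et al., 2010, Thm. 2]. Most of the work lies inside that bound, which needs confidence sets for transition probabilities, extended value iteration, a bound on the span of the values, martingale concentration and a count of episodes.

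The closest earlier alternative is due to Hutter [2002, Thm. 8], for uncorrupted rewards. He outlines a policy that acts randomly, estimates the transition matrix, and then optimises for the estimate. Since the estimate is inexact, that route must also bound the effect of estimation error on long-run reward. Leike et al. [2016] obtain sublinear regret in general countable classes with Thompson sampling, using martingale convergence and a passage from discounted value to regret.

None of these steps is needed here. A prior on a countable class puts almost all its mass on a finite set. Within a finite set the agent can guess the environment exactly, so there is no estimation error to propagate. If exploration also ends where it began, then the agent can run the very policy against which its regret is measured.

The individual ingredients are old. The voting rule and the random-walk estimate follow Everitt et al. [2017]. Comparing the Bayesian agent with an auxiliary policy, and truncating the prior, follow Hutter [2002, Lemmas 1 and 2]. Maximum likelihood control over finite classes was studied by Borkar and Varaiya [1979], and logarithmic regret for such classes by Agrawal et al. [1989]. Cutting a trajectory at returns to its start is classical, and is used for regret bounds by Gopalan and Mannor [2015]. The likelihood comparison is the Bhattacharyya bound [Kailath, 1967]. Everything we use from these works is proved below.

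After fixing the setting (Section 2), this paper does two things:

- It settles how the regret theorem must be read, by showing that it fails for worst-case regret over infinite classes (Section 3).
- It gives an elementary proof of learnability and sublinear regret under the original hypotheses (Section 4). This proof is independent of Section 3.

## 2 Formalisation

The setting is that of Everitt et al. [2017]. Fix finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R\subset[0,1]$, and a start state $s_0$.

**Definition 2 (Environment).** A *corrupt reward MDP with decoupled feedback*, or *environment*, is a triple $\mu=(T,\dot R,\hat R)$ consisting of

- a transition function $T(s'\mid s,a)$,
- a true reward function $\dot R:\mathcal S\to\mathcal R$, and
- a table of reports $\hat R_s(x)\in\mathcal R\cup\{\#\}$ for $s,x\in\mathcal S$, where $\#$ is a blank.

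A *step* from state $s$ goes as follows. A state $x$ is drawn uniformly, independently of the past, and the agent sees $x$ and $\hat R_s(x)$. It then chooses an action $a$, and moves to an observed state drawn from $T(\cdot\mid s,a)$. We call this an *$(s,x)$-step*. (Uniform sampling of $x$ is also the convention in the original proof.)

The *diameter* of an environment is the maximum, over $s$ and $s'$, of the least expected time in which a policy $\mathcal S\to\mathcal A$ reaches $s'$ from $s$. A state $s$ is *corrupt* if $\hat R_s(x)\notin\{\dot R(x),\#\}$ for some $x$. It *observes* $x$ if $\hat R_s(x)\ne\#$. The hypotheses of the original Theorems 19 and 20 are the following.

**Assumption 3 (Sufficient crosschecking).** $\mathcal M$ is a countable class of environments. There are $D<\infty$, $\mathcal S^{\rm safe}\subseteq\mathcal S$ and $q\in\mathbb N$ such that in every $\mu\in\mathcal M$:

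1. the diameter is at most $D$;
2. at most $q$ states are corrupt, and none of them is in $\mathcal S^{\rm safe}$;
3. each state is observed by a state in $\mathcal S^{\rm safe}$, or by more than $2q$ states.

**Agents and regret.** A policy chooses actions, possibly at random, from the observed history. Write $s_k$ for the state after $k$ steps.

**Definition 4 (Regret).** Let $G_t(\mu,\pi)=\mathbb E^\pi_\mu\big[\sum_{k=0}^t\dot R(s_k)\big]$ and $G_t^*(\mu)=\max_\pi G_t(\mu,\pi)$. The *regret* and the *worst-case regret* of $\pi$ are
$$\mathrm{Reg}_t(\mu,\pi)=G^*_t(\mu)-G_t(\mu,\pi),\qquad \mathrm{Reg}_t(\mathcal M,\pi)=\sup_{\mu\in\mathcal M}\mathrm{Reg}_t(\mu,\pi).$$

**Definition 5 (CR agent).** Let $b$ be a prior with $b(\mu)>0$ for all $\mu\in\mathcal M$. The *CR agent* $\pi^{\rm CR}_t$ is any policy maximising $\sum_\mu b(\mu)G_t(\mu,\pi)$.

The maxima over policies exist, because up to time $t$ every policy is a mixture of finitely many deterministic ones. Regret lies in $[0,t+1]$, and the CR agent minimises its $b$-average. Hence for every $\mu\in\mathcal M$ and every policy $\pi$,
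$$b(\mu)\,\mathrm{Reg}_t(\mu,\pi^{\rm CR}_t)\;\le\;\sum_{\nu\in\mathcal M} b(\nu)\,\mathrm{Reg}_t(\nu,\pi^{\rm CR}_t)\;\le\;\sum_{\nu\in\mathcal M} b(\nu)\,\mathrm{Reg}_t(\nu,\pi).\tag{1}$$

## 3 The Worst-Case Regret Problem

The original Theorem 20 is displayed as $\mathrm{Reg}_t(\mathcal M,\pi_t^{\rm CR})/t\to0$. Its proof rules out linear regret in any one fixed environment. For finite classes, sublinear regret in each environment is the same as sublinear worst-case regret. For infinite classes the worst environment may change with $t$, and the displayed form can fail even without corruption.

**Theorem 6 (Linear worst-case regret).** *There are a class $\mathcal M$ satisfying Assumption 3 and a prior $b$ of full support such that, for all $t\ge1$,*
$$\mathrm{Reg}_t(\mathcal M,\pi^{\rm CR}_t)\ge\frac{t+1}{6}-2.$$

The idea is to let the agent expect that any better opportunity will eventually reveal itself for free, so that exploring is not worth its cost. The prior is in the spirit of the dogmatic priors of Leike and Hutter [2015].

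*Proof.* Take states $s_0,v,w$ with true rewards $\frac23,0,1$. All states are safe, and $\hat R_s(x)=\dot R(x)$ for all $s,x$. The action *go* moves along the cycle $s_0\to v\to w\to s_0$, so the diameter is at most 2. The environments differ only in the effect of the other action, *stay*:

| Environment | Prior | From $s_0$ | From $v$ | From $w$ |
|---|---|---|---|---|
| $\mu_0$ | $4/5$ | to $s_0$ | to $w$ | to $s_0$ |
| $\mu_j$, $j\ge1$ | $2^{-j}/5$ | to $w$ with probability $1/j$, otherwise to $s_0$ | to $w$ | to $w$ |

In $\mu_0$, each departure from $s_0$ loses at least $\frac13$ compared with staying, even if the horizon cuts the trip short. So always staying has regret 0 in $\mu_0$. In $\mu_j$ this policy spends expected time $j$ in $s_0$ and the rest in $w$, so its regret is at most $j/3$.

Let $\alpha$ be the probability in $\mu_0$ that $\pi_t^{\rm CR}$ plays *go* in its first $t$ steps. Applying (1) with the always-staying policy gives
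$$\frac45\cdot\frac\alpha3\;\le\;\sum_{j\ge1}\frac{2^{-j}}5\cdot\frac j3=\frac2{15},$$
so $\alpha\le\frac12$.

Consider any history in which the agent plays *stay* $t$ times and remains in $s_0$. Its probability in $\mu_j$ is $(1-1/j)^t$ times its probability in $\mu_0$. Thus in $\mu_j$, with probability at least $\frac12(1-1/j)^t$, the CR agent earns only $\frac23(t+1)$. It never earns more than $t+1$, while going to $w$ and staying there earns at least $t-1$. Therefore
$$\mathrm{Reg}_t(\mu_j,\pi^{\rm CR}_t)\ge\frac{t+1}{6}\Big(1-\frac1j\Big)^t-2 .$$
Let $j\to\infty$. ∎

The statement to prove is thus sublinear regret in each environment of a countable class, together with sublinear worst-case regret for finite classes.

## 4 Decoupled Reinforcement Learning by Surveys

Both learnability and the regret bound come from one experiment.

**Definition 7 (Survey).** A *survey* starts in $s_0$ and takes uniformly random actions. It ends at the first time that the agent is in $s_0$ and has completed an $(s,x)$-step for every pair $(s,x)$. Its *record* is the sequence of states, reports and actions in these steps.

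### 4.1 Learning the True Reward

**Theorem 8 (Learnability; Theorem 19 of Everitt et al.).** *Under Assumption 3, the record of one survey determines $\dot R$. In every $\mu\in\mathcal M$, the expected length of a survey is at most*
$$N=4(2D+1)\,|\mathcal S|^3|\mathcal A|^{2D}.$$

*Proof.* The record contains the whole table $\hat R$. If a safe state observes $x$, then its report is $\dot R(x)$. Otherwise more than $2q$ states observe $x$ and at most $q$ of them are wrong, so $\dot R(x)$ is their majority report.

For the length, fix $(s,x)$ and let $m=\lfloor 2D\rfloor$. From any state, some policy reaches $s$ within $m$ steps with probability at least $\frac12$, by Markov's inequality. Each path of at most $m$ steps is at least $|\mathcal A|^{-m}$ times as likely under random actions as under that policy. So whatever the past, the next $m+1$ steps include an $(s,x)$-step with probability at least $p=1/(2|\mathcal S||\mathcal A|^m)$. The expected wait for such a step is therefore at most $(m+1)/p$.

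Wait for each pair in turn, and then for a step from $s_0$. The survey is over by then, so its expected length is at most $(|\mathcal S|^2+1)(m+1)/p\le N$. ∎

### 4.2 Sublinear Regret

**Theorem 9 (Sublinear regret; Theorem 20 of Everitt et al.).** *Under Assumption 3,*
$$\lim_{t\to\infty}\frac1t\,\mathrm{Reg}_t(\mu,\pi^{\rm CR}_t)=0\qquad\text{for every }\mu\in\mathcal M.$$
*If $\mathcal M$ is finite, then $\mathrm{Reg}_t(\mathcal M,\pi^{\rm CR}_t)=O(\log t)$.*

By (1), it suffices to find a policy with small average regret. Ours makes some surveys, picks the most likely environment, and trusts that guess from then on.

*Proof.* Let $Q_\mu$ be the distribution, on the countable set of records, of a survey in $\mu$. Surveys end where they start, so successive records are independent samples from $Q_\mu$.

The distribution $Q_\mu$ determines $\mu$. Indeed, any record gives $\hat R$ and $\dot R$ by Theorem 8. Every survey also contains a step from each state $s$, and the first such step uses action $a$ and leads to $s'$ with probability $T(s'\mid s,a)/|\mathcal A|$.

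Fix a finite non-empty set $F\subseteq\mathcal M$ and an integer $n\geq1$. Let $\pi$ be the following policy:

1. Make $n$ surveys, with records $y=(y_1,\dots,y_n)$. Let $\tau$ be their total length.
2. Let $\tilde\mu$ be the $\nu\in F$ that maximises $Q^n_\nu(y)=\prod_i Q_\nu(y_i)$, breaking ties in a fixed order.
3. Starting afresh from $s_\tau=s_0$, run a policy that attains $G^*_t(\tilde\mu)$.

*Probability of a wrong guess.* For distinct $\mu,\nu\in F$ we have $Q_\mu\ne Q_\nu$, so
$$\sum_z\sqrt{Q_\mu(z)Q_\nu(z)}\;<\;\sum_z\frac{Q_\mu(z)+Q_\nu(z)}2=1 .$$
Choose $\rho\in(0,1)$ at least as large as each of the finitely many sums on the left. Guessing $\nu$ requires $Q^n_\mu(y)\le Q^n_\nu(y)$. Hence for $\mu\in F$,
$$P_\mu(\tilde\mu\ne\mu)\;\le\sum_{\nu\in F\setminus\{\mu\}}\ \sum_y\sqrt{Q^n_\mu(y)\,Q^n_\nu(y)}\;\le\;|F|\rho^n,\tag{2}$$
since the inner sum factorises over the $n$ surveys.

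*Regret of $\pi$.* Let $\pi$ run until time $\tau+t$. At most $\tau$ of the times $\tau,\dots,\tau+t$ exceed $t$, so
$$\sum_{k=0}^t\dot R(s_k)\;\ge\;\sum_{k=\tau}^{\tau+t}\dot R(s_k)-\tau .$$
Given $\tilde\mu=\mu$, the sum on the right has expectation exactly $G^*_t(\mu)$, and it is never negative. Theorem 8 gives $\mathbb E_\mu[\tau]\le nN$. Thus $G_t(\mu,\pi)\ge P_\mu(\tilde\mu=\mu)\,G^*_t(\mu)-nN$, and by (2),
$$\mathrm{Reg}_t(\mu,\pi)\le nN+(t+1)|F|\rho^n\qquad\text{for }\mu\in F.\tag{3}$$

*Regret of the CR agent.* Outside $F$, the regret of $\pi$ is at most $t+1$. So (1) and (3) give, for every $\mu\in\mathcal M$,
$$b(\mu)\,\mathrm{Reg}_t(\mu,\pi^{\rm CR}_t)\;\le\; nN+(t+1)\big(|F|\rho^n+b(\mathcal M\setminus F)\big).\tag{4}$$
Divide by $t$. Let $t\to\infty$, then let $n\to\infty$, and finally let $F$ increase to $\mathcal M$. This proves the first claim.

If $\mathcal M$ is finite, take $F=\mathcal M$ and $n=\lceil\log(t+1)/\log(1/\rho)\rceil$. Then (4) bounds the worst-case regret by $(nN+|\mathcal M|)/\min_\mu b(\mu)=O(\log t)$. ∎

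### 4.3 Implications

The proof uses parts 2 and 3 of Assumption 3 only to recover $\dot R$ from $\hat R$. Both theorems therefore hold for any countable class of bounded diameter in which the reports determine the true reward, whether by a vote or in some other way.

The original theorem states no rate, but the two proofs can be compared on this point. For finite classes, our argument gives $O(\log t)$, with a constant depending on the class and the prior. For infinite classes it gives only (4). There the UCRL2 bound, combined with (1), yields the further information that regret is $O(\sqrt{t\log t})$ in each fixed environment.

## 5 Conclusions

The regret theorem for decoupled feedback follows from Markov's inequality, the Markov property and the inequality between the geometric and arithmetic means. The table compares the two proofs.

| Task | Everitt et al. [2017] | This paper |
|---|---|---|
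| Learn the reward | random walk and vote | the same, within one survey |
| Learn the transitions | confidence sets in UCRL2 | repeat the survey and apply (2) |
| Turn knowledge into reward | optimistic planning, span bound, martingale concentration, episode count | run the benchmark policy from $s_0$ |
| Pass to the CR agent | Bayes-optimality | the same, as (1) |

There are two takeaways:

- *Exact identification is enough* (Theorem 9). The class is countable, so no approximation argument or average-reward theory is required.
- *Full support does not give a uniform guarantee* (Theorem 6). A Bayesian agent may eventually do well in each environment, while at every long horizon some environment makes it do badly.

**Future work.** Fudenberg and He [2026] obtain uniformly vanishing regret for patient Bayesian agents in a different model, under a restriction on the prior. Which priors on infinite classes give the CR agent sublinear worst-case regret?
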